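# When Do Rankings Converge Superlinearly? Optimal Rates for Ordinal Optimization with Populations and Archives

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank-based optimizers, from evolution strategies to preference-driven search, see the order of objective values but never the values. Pairwise comparisons allow at best linear convergence. Teytaud and Gelly (2006) observed that complete rankings escape this limit, but obtained superlinear convergence only on specially built objectives. We ask whether it is possible on ordinary smooth objectives, and we determine the best rate. In every dimension $d\ge2$, one deterministic procedure that knows no problem constants reaches error $\exp(-(1-o(1))N\log N/d)$ after $N$ evaluations on every strongly convex $C^3$ objective. The constant $1/d$ is optimal. In dimension one, linear convergence is the limit even on parabolas. We also determine the rate for $\lambda$ evaluations per round and an archive of $m$ earlier points. The optimal logarithmic progress per round has order $\min\{1,\lambda/d\}\log(\lambda+m)$, independently of the condition number, and we find its leading constant as $\lambda+m$ grows. The procedures compare new points with a reusable set of evenly spaced reference points.

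## 1 Introduction

Evolution strategies, direct search, and optimization from human preferences all choose queries from ordinal feedback (Hansen and Ostermeier, 2001; Kolda et al., 2003; Tang et al., 2024). This makes them invariant under increasing transformations of the objective. Their cost is usually counted in evaluations, since producing an outcome can be far more expensive than comparing two stored outcomes.

Invariance appears to cost speed. Methods that see numerical values converge superlinearly near a nondegenerate minimizer. Ordinal guarantees are linear, including the recent accelerated bound of $O(d\sqrt\kappa\log(1/\varepsilon))$ comparisons at condition number $\kappa$ (arXiv:2612.48260). Teytaud and Gelly (2006) proved that linear convergence is unavoidable when each iteration has a bounded number of possible outcomes. A complete ranking of $N$ points has $N!$ outcomes, and they exploited this on particular objectives. Fournier and Teytaud (2011) bounded the progress available from a ranked population of size $\lambda$. To our knowledge, two questions have remained open. Can rankings give superlinear convergence on standard objectives? Can the bounds for ranked populations be attained?

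We answer both questions. For large populations we draw on a result of Pan, Xia, and Chan (2026) on gradient directions at a fixed center. They show that $n$ nearby ranked points supply on the order of $n^2$ usable linear constraints, once curvature varies less than the comparison margins. Angular accuracy $\varepsilon$ then takes only $\widetilde O(d+\sqrt{d/\varepsilon})$ evaluations in one round.

We arrange comparisons so that one side of them can be reused. A *ruler* of $b$ points and a group of $q$ *probes* test a gradient slope against $bq$ evenly spaced thresholds. Moving the next probes farther out magnifies the remaining uncertainty, so the same ruler reads the next digits. Exactly $d$ slopes, taken at two base points, then locate the minimizer. Almost every digit read becomes a digit of the solution.

Our contributions are as follows.

1. We determine the minimax convergence rate under cumulative rankings, including its leading constant (Theorem 3). The sequential rate is attainable without problem constants (Theorem 6).
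2. We determine the optimal linear rate up to absolute constants for every population and finite archive size. The leading constant is sharp for large sizes, and the rate is exact for $\lambda=1$ (Theorem 4).
3. We prove that superlinear convergence fails in dimension one (Theorem 5).

## 2 Problem Setup and Ranking Information

We begin with a six-point example (Section 2.1), define the objectives and feedback (Section 2.2), and state the two tools behind our procedures (Section 2.3).

### 2.1 A Six-Point Example in Two Dimensions

Suppose that $f(p+z)=f(p)+g_1(z_1+rz_2)$, with $g_1>0$ and $r\in[0,1]$ unknown. Evaluate three marks $p+jhe_1$ for $j=0,1,2$, and three probes $p+10h(e_2-\theta e_1)$ for $\theta=0.1,0.4,0.7$. A probe value minus a mark value equals

$$10hg_1\,(r-\theta-j/10).$$

One ranking therefore tests all nine thresholds $0.1,\dots,0.9$ and reveals the first decimal digit of $r$.

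Suppose this digit is $5$. The probes $p+100h(e_2-\theta e_1)$ with $\theta=0.51,0.54,0.57$ reveal the second digit against the same marks. Each further digit costs three evaluations. With $b$ stored marks, a single evaluation reveals a digit in base $b+1$.

### 2.2 Objective and Ranking Feedback

Logarithms are natural, and norms are Euclidean or spectral. For $K\ge2$, let $\mathcal F_{d,K}$ contain the functions $f:\mathbb R^d\to\mathbb R$ that have a critical point $x^\star$ with $\|x^\star\|\le1$ and satisfy

$$I\preceq\nabla^2f(x)\preceq KI,\qquad \|\nabla^2f(x)-\nabla^2f(y)\|\le K\|x-y\| \tag{1}$$

on the ball of radius $4K$ about the origin. The target $x^\star$ is the unique minimizer in this ball. All guarantees also hold for strictly increasing transformations of $f$.

**Definition 1 (Ranking procedure).** Let $\lambda\ge1$ and $m\in\{0,1,\dots,\infty\}$, with $\lambda+m\ge2$. In each round, a $(\lambda,m)$-procedure evaluates at most $\lambda$ points. It receives the weak order of these points together with its archive, which is initially empty. It then keeps at most $m$ of the ranked points as the next archive. Its choices may depend measurably on all past feedback and on private randomness.

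Repeated evaluations are charged again. The cases $m=0$ and $m=\infty$ are the batch and cumulative oracles of Pan et al. (2026). Any procedure can make one pairwise comparison in at most two rounds.

Let $\varepsilon_\star(R;\lambda,m)$ be the infimum of the $\varepsilon$ for which some $R$-round procedure returns $\widehat x$ with

$$\mathbb P\{\|\widehat x-x^\star\|\le\varepsilon\}\ge3/4\qquad\text{for every }f\in\mathcal F_{d,K}.$$

All our constructions are deterministic. Rankings are exact unless we specify an *error level* $\nu$. In that case an adversary may change each value by at most $\nu$ before it is ranked.

### 2.3 Reading Slopes and Locating the Minimizer

For positive integers $b,q,T$, write $\eta=(bq+1)^{-T}$. A *reading* ranks $q$ new probes against the $b$ marks of a ruler.

**Lemma 1 (Reusable ruler).** Let $g=\nabla f(p)$ satisfy $g_1\ge a$ for a known $a>0$, and $|g_i/g_1|\le4K$ for all $i$. Suppose (1) holds within distance $a$ of $p$. There is one ruler of $b$ marks such that, for each $i\ge2$, $T$ successive readings determine $g_i/g_1$ to within $8K\eta$. This remains true at error level $\nu\le a^2\eta^3/(32K^3)$.

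Slopes do not reveal the gradient norm, so they do not directly give a Newton step. We recover the missing length by triangulation. Put $H=\nabla^2f(x^\star)$ and $A=H/H_{11}$.

**Proposition 2 (Contraction from $d$ slopes).** Let $d\ge2$ and $f\in\mathcal F_{d,K}$. Set $P=C_0d^2K^{11}$ for a large absolute constant $C_0$, and suppose $\eta\le1/P$.

- *Setup.* At most $P\log(1/\eta)$ pairwise comparisons produce a point within $\eta^2$ of $x^\star$ and a matrix $\widehat A$ with $\max_{ij}|\widehat A_{ij}-A_{ij}|=O(K^3\eta)$.
- *Step.* Suppose we are given $\widehat A$, $x$, and $\delta$ with $\|x-x^\star\|\le\delta\le\eta^2$. Two rulers and $T$ readings for each of $d$ slopes produce $x'$ with $\|x'-x^\star\|\le P\eta\delta$. Readings of different slopes can run concurrently.

The setup tolerates error level $\eta^7$, and the step tolerates $\delta^2\eta^3$.

## 3 When Rankings Converge Superlinearly

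### 3.1 The Optimal Rate with an Unlimited Archive

**Theorem 3 (Sharp superlinear rate).** There is an absolute constant $C$ with the following property. Let $d\ge2$, $s=\min\{\lambda,d\}$, and $L=\log(2\lambda^2R)$. If $R\ge(dKL)^C$, then

$$\frac{sR}{d}\bigl(L-C\log(dKL)\bigr)\;\le\;\log\frac1{\varepsilon_\star(R;\lambda,\infty)}\;\le\;\frac{sR}{d}\,L. \tag{2}$$

Take $\lambda=1$ and fix $d$ and $K$. The optimal error after $N$ evaluations is then $\exp(-(1+o(1))N\log N/d)$. Equivalently, the optimal number of evaluations for accuracy $\varepsilon\to0$ is

$$(1+o(1))\,\frac{d\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$

**Why the constant is attained.** With $q=1$, a step spends $dT$ probes and reduces the logarithm of the error bound by $T\log(b+1)-\log P$. We take $b=N^{1-o(1)}$ and $T$ somewhat larger than $b$. The rulers and the setup then use a vanishing fraction of the budget. Each probe contributes $(1-o(1))\log N/d$, which is all that its position in a list of $N$ points can supply.

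### 3.2 The Optimal Rate with a Finite Archive

For finite $m$, let $\underline c$ and $\overline c$ be the lower and upper limits of $R^{-1}\log(1/\varepsilon_\star(R;\lambda,m))$ as $R\to\infty$. Put $M=\lambda+m$ and

$$\Phi=\begin{cases}(\lambda/d)\log M,&\lambda\le d,\\ \log(\lambda M/d),&\lambda\ge d.\end{cases}$$

**Theorem 4 (Population and archive law).** For all $d\ge2$ and $K\ge2$,

$$\Phi-\min\{1,\lambda/d\}(\log\log M+4)\;\le\;\underline c\;\le\;\overline c\;\le\;\Phi+\min\{1,\lambda/d\}. \tag{3}$$

Both limits are $\Theta(\Phi)$ with absolute constants. If $\lambda=1$, both equal $\log(m+1)/d$. If $\lambda\ge2d$, then $\underline c\ge\Phi-\log32$.

**What a larger population buys.** Without an archive, progress per round grows like $\lambda\log\lambda$ up to $\lambda=d$. The parallel speed-up is therefore more than linear in this range. For $\lambda\ge2d$, the best contraction factor per round lies between $d/(e\lambda^2)$ and $32d/\lambda^2$. This is the precision scale that Pan et al. obtain, up to logarithms, for a single gradient direction. Theorem 4 shows that an optimizer can sustain it round after round.

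### 3.3 Limits in One Dimension

A probe magnifies uncertainty by moving almost along a level set. On the line there is no such direction, and no other strategy can replace it.

**Theorem 5 (One-dimensional barrier).** For $d=1$, every procedure using $N$ evaluations has minimax error at least $\frac34\,16^{-N}$. This holds with an unlimited archive and on the parabolas $(x-x^\star)^2/2$ alone.

The proof charges the information in each ranking to gaps between stored points. A gap can be charged only once, and an evaluation creates at most two gaps. Golden-section search (Kiefer, 1953) attains linear convergence, so the order is tight.

**Table 1.** Logarithmic accuracy after $N$ evaluations or $R$ rounds, for long runs. The first row is an earlier achievable bound that needs no Lipschitz Hessian. The other rows are minimax rates on $\mathcal F_{d,K}$, with $d\ge2$ except in the last row.

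| Feedback | $\log(1/\text{error})$ |
|---|---|
| Pairwise, accelerated (arXiv:2612.48260) | $\Omega(N/(d\sqrt K))$ |
| Sequential, archive of size $m$ | $(1+o(1))N\log(m+1)/d$ |
| Batches of size $2\le\lambda\le d$, no archive | $\Theta(R\lambda\log\lambda/d)$ |
| Batches of size $\lambda\ge2d$, no archive | $R(\log(\lambda^2/d)+O(1))$ |
| Sequential, unlimited archive | $(1+o(1))N\log N/d$ |
| Sequential, unlimited archive, $d=1$ | $\Theta(N)$ |

### 3.4 Convergence beyond Known Constants and Exact Ranks

The preceding procedures are given $K$ and the horizon. The sequential rate requires neither, and it does not require global convexity.

**Theorem 6 (One procedure for all objectives).** For each $d\ge2$, there is a deterministic $(1,\infty)$-procedure with the following property. Let $f\in C^1(\mathbb R^d)$ have a unique critical point $x^\star$, near which its Hessian exists and is positive definite and Lipschitz. Then the estimate $\widehat x_N$ after $N$ evaluations satisfies

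$$\liminf_{N\to\infty}\frac{\log(1/\|\widehat x_N-x^\star\|)}{N\log N}\ge\frac1d.$$

Conversely, fix any procedure and any strictly convex objective with a minimizer. For almost every translate of that objective, the corresponding upper limit is almost surely at most $1/d$.

The speed-up also needs little numerical precision beyond the scale of the final optimality gap, which is $\varepsilon^2$ at distance $\varepsilon$.

**Corollary 7 (Bounded evaluation errors).** Fix $d\ge2$, $K$, and $\lambda$. Let $\varepsilon_R$ be the error guaranteed by the procedure constructed for Theorem 3. The same guarantee holds at an error level $\varepsilon_R^{2+o(1)}$ as $R\to\infty$.

## 4 Related Work

**Limits of rank-based search.** Our lower bounds for $d\ge2$ use known arguments. Counting branches is due to Teytaud and Gelly (2006). Counting hyperplane cells for the sphere function appears in Fournier and Teytaud (2011), and for cumulative rankings in Pan et al. (2026). The new parts are the matching procedures and the one-dimensional barrier. In discrete optimization, Doerr and Winzen (2014) showed that ranks can supply logarithmically many bits per query on OneMax. Cauwet and Teytaud (2016) used fully ranked samples to accelerate noisy optimization.

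**Ordinal derivatives and comparison optimization.** Comparison methods with convergence guarantees include those of Jamieson et al. (2012) and Richtárik and Mahran (2026). Gradient directions are estimated from directional comparisons by Karabag et al. (2021) and Tao et al. (2026). The case $b=q=1$ of Lemma 1 is a bisection of this kind. Wang et al. (2026) estimate normalized Hessians from comparisons, as our setup does. Reusing a Hessian over many steps goes back to Shamanskii (1967).

Pan et al. (2026) use random antipodal queries, whose reversed orders cancel even curvature. For large populations we take from them the quadratic supply of cross comparisons. Like them, we require that curvature stay below the margins. Our design is deterministic and suppresses curvature by the choice of radius. Their barrier for unbounded relative curvature does not apply here, because our base points have a known lower bound on the gradient.

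## 5 Discussion and Limitations

The gain is in evaluations and rounds. Producing the rankings by sorting still takes $\Omega(d\log(1/\varepsilon))$ pairwise comparisons. The procedures therefore help when outcomes are expensive to generate and cheap to compare.

### Limitations

These are high-accuracy results. The setup is polynomial in $d$ and $K$, with exponents we have not optimized, and the restarts in Theorem 6 can be very costly. We report no experiments and do not claim that existing evolution strategies attain these rates. Noise of fixed size is not covered. For fixed $\lambda\ge2$ and finite $m$, the exact rate within (3) remains open.

## 6 Conclusion

Rankings permit superlinear convergence on strongly convex objectives with a Lipschitz Hessian exactly when the dimension is at least two. The optimal logarithmic accuracy after $N$ evaluations is then asymptotic to $N\log N/d$. The same ruler construction attains the counting bounds for finite populations and archives, up to lower-order terms as their size grows.

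## References

- *A few accelerated results when the oracle can only compare function values.* arXiv:2612.48260.
- M.-L. Cauwet and O. Teytaud. Noisy optimization: Fast convergence rates with comparison-based algorithms. arXiv:1604.08459, 2016.
- B. Doerr and C. Winzen. Ranking-based black-box complexity. *Algorithmica*, 2014.
- H. Fournier and O. Teytaud. Lower bounds for comparison based evolution strategies using VC-dimension and sign patterns. *Algorithmica*, 2011.
- N. Hansen and A. Ostermeier. Completely derandomized self-adaptation in evolution strategies. *Evolutionary Computation*, 2001.
- K. Jamieson, R. Nowak, and B. Recht. Query complexity of derivative-free optimization. *NeurIPS*, 2012.
- M. Karabag, C. Neary, and U. Topcu. Smooth convex optimization using sub-zeroth-order oracles. *AAAI*, 2021.
- J. Kiefer. Sequential minimax search for a maximum. *Proceedings of the AMS*, 1953.
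- T. Kolda, R. Lewis, and V. Torczon. Optimization by direct search. *SIAM Review*, 2003.
- Z. Pan, Y. Xia, and C. S. Chan. When do rankings beat signs? Gradient direction recovery under even nuisance. arXiv preprint, 2026.
- P. Richtárik and A. Mahran. Near-optimal smooth convex optimization with a comparison oracle. arXiv:2611.29533, 2026.
- V. Shamanskii. A modification of Newton's method. *Ukrainian Mathematical Journal*, 1967.
- Z. Tang, D. Rybin, and T.-H. Chang. Zeroth-order optimization meets human feedback: Provable learning via ranking oracles. *ICLR*, 2024.
- X. Tao et al. Gradient testing and estimation by comparisons. 2026.
- O. Teytaud and S. Gelly. General lower bounds for evolutionary algorithms. *PPSN*, 2006.
- H. Wang et al. Finding stationary points by comparisons. 2026.

# Appendix

**Appendix Guide.** Appendices A and B prove the two tools. Appendix C schedules them into rounds, Appendix D proves the impossibility results, and Appendix E removes the known constants. Implied constants in Appendices A and B are absolute.

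## A Proof of the Ruler Lemma

Put $B=4K$, $n=bq+1$, $h=a\eta^2/(KB)$, and $r=g_i/g_1$. The marks are

$$p+jhe_1,\qquad 0\le j<b.$$

They depend neither on $i$ nor on the reading.

We maintain nested intervals, starting from $[-B,B]$. Before reading $\tau\in\{1,\dots,T\}$, write the current interval as $[\ell,\ell+n\Delta]$, where $\Delta=2Bn^{-\tau}$. Thus $2B\eta\le\Delta\le B$. The probes are

$$p+\frac h\Delta(e_i-\theta_ke_1),\qquad \theta_k=\ell+(kb+1)\Delta,\qquad 0\le k<q.$$

**Each comparison tests a threshold.** Since $|\theta_k|\le B$ and $n\Delta\le2B$, all marks and probes lie within $2Bh/\Delta\le h/\eta\le a$ of $p$. By (1), their first-order Taylor remainders at $p$ lie in $[0,2KB^2h^2/\Delta^2]$. The perturbed value of probe $k$ minus that of mark $j$ is therefore

$$\frac{hg_1}{\Delta}\bigl(r-\ell-(kb+j+1)\Delta+\zeta\bigr),\qquad |\zeta|\le\frac{2KB^2h}{a\Delta}+\frac{2\nu\Delta}{ha}\le2\eta.$$

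The index $kb+j+1$ takes each value in $\{1,\dots,n-1\}$ once. So the reading tests $r$ against every interior grid point of the interval. A test is correct whenever its threshold is more than $2\eta$ from $r$.

**Errors do not accumulate.** Let $u$ count the pairs in which the probe ranks strictly above the mark. Take $[\ell+u\Delta,\ell+(u+1)\Delta]$ as the next interval. We show by induction that $r$ stays within $2\eta$ of the interval.

If $u=0$, the left endpoint is unchanged. If $u\ge1$ and $r<\ell+u\Delta-2\eta$, every test of index at least $u$ is negative. The count would then be at most $u-1$, a contradiction. If $u=n-1$, the right endpoint is unchanged. If $u\le n-2$ and $r>\ell+(u+1)\Delta+2\eta$, the first $u+1$ tests are positive, again a contradiction.

The last interval has length $2B\eta$. Its midpoint is within $(B+2)\eta\le8K\eta$ of $r$. ∎

## B Proof of Contraction from $d$ Slopes

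### B.1 Reaching a small neighborhood

We use compass search (see Kolda et al., 2003). Suppose $\|x-x^\star\|\le\delta$, where $\eta^2<\delta\le1$, and put $h=\delta/(4K\sqrt d)$. One iteration replaces $x$ by the winner of a sequential tournament among $x$ and the $2d$ points $x\pm he_i$. The winner's value exceeds the best value by at most $4d\nu$. This is at most $Kh^2/4$, because $\nu\le\eta^7\le\delta^2/P^3$.

Write $G=f(x)-f(x^\star)$. If $\|\nabla f(x)\|_\infty\ge Kh$, some neighbor improves the value by at least $Kh^2/2$. Otherwise strong convexity gives $G\le\|\nabla f(x)\|^2/2\le dK^2h^2/2$. In both cases the next gap is at most

$$\max\{G-Kh^2/4,\ dK^2h^2\}.$$

Initially $G\le K\delta^2/2=8dK^3h^2$, and this bound persists. The iterates thus stay within $\sqrt K\delta$ of $x^\star$, and all queries lie in the ball where (1) holds. After $\lceil32dK^2\rceil$ iterations we have $G\le dK^2h^2=\delta^2/16$, so $\|x-x^\star\|\le\delta/2$.

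Start from $x=0$ and $\delta=1$. Repeated halving reaches distance $\eta^2$ in $O(d^2K^2\log(1/\eta))$ comparisons.

### B.2 Slopes near the minimizer

We have $A_{11}=1$ and $K^{-1}I\preceq A\preceq KI$. Set $\gamma=1/(4K)$, $v_1=e_1$, and $v_j=e_1+\gamma e_j$ for $j\ge2$. For $i\ge2$, define

$$\sigma_{ij}(y)=\frac{(Av_j+y)_i}{(Av_j+y)_1}.$$

**Lemma 8.** Suppose $0<\rho\le\eta\le1/P$ and $\|x-x^\star\|\le\rho/(20K^4)$. Put $y=A(x-x^\star)/\rho$. Then Lemma 1 applies at each point $x+\rho v_j$ with $a=\rho/2$. Run with accuracy parameter at most $\eta$, it estimates $\sigma_{ij}(y)$ to within $O(K^2\eta)$. Moreover,

$$|\sigma_{ij}(y)|\le4K,\qquad|\sigma_{ij}(y)-\sigma_{ij}(0)|\le10K\|y\|.$$

*Proof.* The point $p=x+\rho v_j$ is within $2\rho$ of $x^\star$. Since the Hessian is $K$-Lipschitz and $H_{11}\ge1$,

$$\frac{\nabla f(p)}{\rho H_{11}}=Av_j+y+\xi,\qquad\|\xi\|\le2K\rho.$$

The first coordinate of $Av_j$ lies in $[3/4,5/4]$, and the others have magnitude at most $K+1/4$. Both $y$ and $\xi$ have norm at most $1/8$. Hence $Av_j$, $Av_j+y$, and $Av_j+y+\xi$ all belong to the convex set

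$$Z=\{z:\ 1/2\le z_1\le3/2,\ \ |z_i|\le2K\text{ for }i\ge2\}.$$

In particular, $\partial_1f(p)\ge\rho/2$. On $Z$, the ratio $z_i/z_1$ is bounded by $4K$ and is $10K$-Lipschitz. The estimation error is thus at most $8K\eta+20K^2\rho$, and the other claims follow. ∎

### B.3 Estimating the normalized Hessian

Given $\|x-x^\star\|\le\eta^2$, take $\rho=\eta$, so that $\|y\|\le K\eta$. Read all $d(d-1)$ slopes with $b=q=1$ and $\lceil\log_2(1/\eta)\rceil$ readings each. The accuracy parameter lies in $(\eta/2,\eta]$, so error level $\eta^7$ is admissible. By Lemma 8, we obtain every $\sigma_{ij}(0)$ to within $O(K^2\eta)$.

For $i,j\ge2$,

$$A_{i1}=A_{1i}=\sigma_{i1}(0),\qquad A_{ij}=\frac{\sigma_{ij}(0)(1+\gamma A_{1j})-A_{i1}}{\gamma}.$$

Substituting the estimates and setting $\widehat A_{11}=1$ gives entrywise error $O(K^3\eta)$. This takes $O(d^2\log(1/\eta))$ comparisons. Together with B.1, it proves the setup claim.

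### B.4 The triangulation step

Take $\rho=20K^4\delta\le\eta$, so that $\|y\|\le1/(20K^3)$. With one ruler at $x+\rho v_1$, read the $d-1$ slopes $r_i=\sigma_{i1}(y)$. With a second ruler at $x+\rho v_2$, read the single slope $r'=\sigma_{22}(y)$. Since $a=10K^4\delta$, error level $\delta^2\eta^3$ is admissible.

Put $t=1+y_1\in[1/2,3/2]$ and $r=(1,r_2,\dots,r_d)^\top$. By definition,

$$Ae_1+y=tr,\qquad r'=\frac{tr_2+\gamma A_{22}}{t+\gamma A_{12}}.$$

The Schur complement satisfies $A_{22}-A_{12}^2\ge1/K$. Lemma 8 gives $|r_2-A_{12}|\le1/(2K^2)$, so $A_{22}-r_2A_{12}\ge1/(2K)$. Therefore

$$r'-r_2=\frac{\gamma(A_{22}-r_2A_{12})}{t+\gamma A_{12}}\ge\frac1{12K^2}. \tag{4}$$

Solving for $t$ and then for $x^\star$ yields

$$t=\frac{\gamma(A_{22}-r'A_{12})}{r'-r_2},\qquad x^\star=x+\rho e_1-\rho\,tA^{-1}r. \tag{5}$$

Define $x'$ by inserting $\widehat A$ and the measured slopes into (5).

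The numerator of $t$ has error $O(K^3\eta)$, and its denominator has error $O(K^2\eta)$. By (4) and $\eta\le1/P$, the estimate of $t$ is defined and has error $O(K^5\eta)$. Next, $\|\widehat A-A\|=O(dK^3\eta)$, which is at most $1/(2K)$. So $\widehat A$ is invertible and $\|\widehat A^{-1}-A^{-1}\|=O(dK^5\eta)$. Finally, $\|r\|\le4K\sqrt d$, and its estimate has error $O(\sqrt dK^2\eta)$.

The error in $tA^{-1}r$ is therefore $O(d^{3/2}K^7\eta)$. Multiplying by $\rho$ gives $\|x'-x^\star\|=O(d^{3/2}K^{11}\eta\delta)$, which is at most $P\eta\delta$ for large $C_0$. ∎

## C Schedules for Matching Achievability

The setup takes at most $2P\log(1/\eta)$ rounds. After $J$ further steps, the error is at most

$$\varepsilon=\eta^2(P\eta)^J. \tag{6}$$

A step consists of $dT$ readings. Choose $w\le d$ with $wq\le\lambda$. List the readings cyclically by slope and cut the list into blocks of size $w$. Successive readings of one slope fall in different blocks. Once the marks are available, the readings thus take $\lceil dT/w\rceil$ rounds.

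### C.1 Unlimited archive

For large $C$, the hypothesis of Theorem 3 gives $R\ge400P^2L^3$ and $L>6$. Choose

$$T=\Bigl\lfloor\frac{R}{PL^2}\Bigr\rfloor,\qquad b=\lambda\lfloor T/L\rfloor,\qquad q=\lfloor\lambda/s\rfloor,\qquad w=s.$$

Then $T\ge R/(2PL^2)\ge200PL$, so $\eta\le1/P$. Since $b\ge\lambda T/(2L)$ and $q\ge\lambda/(2d)$, the number $n=bq+1$ satisfies

$$L-\log(16dPL^3)\le\log n\le L.$$

The setup takes at most $2PTL\le2R/L$ rounds. A step, including the evaluation of both rulers, takes at most

$$2\lfloor T/L\rfloor+\lceil dT/s\rceil\le(dT/s)(1+3/L)$$

rounds. The largest $J$ that fits in $R$ rounds therefore satisfies

$$JT\ge\frac{sR}{d}\cdot\frac{1-2/L}{1+3/L}-T\ge\frac{sR}{d}\Bigl(1-\frac6L\Bigr).$$

Using (6) and $T\ge\log P$,

$$\log(1/\varepsilon)\ge JT(\log n-1)\ge\frac{sR}{d}\bigl(L-7-\log(16dPL^3)\bigr).$$

This proves the left inequality in (2).

Every step has $\delta\ge\varepsilon$, and $\varepsilon\le\eta^2$. The whole procedure thus tolerates error level $\varepsilon^2\eta^3$. For fixed $d,K,\lambda$, we have $\log(1/\eta)\le R/L=o(\log(1/\varepsilon))$. This proves Corollary 7. ∎

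### C.2 Finite archive

A round with $w$ readings has room for $M-wq$ marks. Up to $m$ of them stay in the archive, and the rest are evaluated again in every round. We can therefore use two rulers of size $b=\lfloor(M-wq)/2\rfloor$, provided $b\ge1$. Loading the archive takes at most $m$ rounds per step.

Take $T=\lfloor\sqrt R\rfloor$ and let $R\to\infty$ with the other parameters fixed. The setup takes $O(T)$ rounds, and a step takes $dT/w+O(1)$ rounds. By (6),

$$\underline c\ge\frac wd\log(bq+1). \tag{7}$$

**One reading per round.** With $w=q=1$, we may finish all readings at one base point before starting the other. A single ruler then fills all $M-1$ free positions. The same calculation gives

$$\underline c\ge(\log M)/d. \tag{8}$$

**Large populations.** For $\lambda\ge2d$, take $w=d$ and $q=\lfloor\lambda/(2d)\rfloor\ge\lambda/(4d)$. Then $b\ge\lfloor M/4\rfloor\ge M/8$, and (7) gives $\underline c\ge\Phi-\log32$.

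**Small populations.** For $\lambda<2d$ and $M\ge8$, take $q=1$ and $w=\min\{s,\ M-\lceil M/\log M\rceil\}$, where $s=\min\{\lambda,d\}$. Then $w\ge s(1-2/\log M)>0$, $b\ge1$, and $b+1\ge M/(2\log M)$. By (7),

$$\underline c\ge\frac sd(\log M-\log\log M-3).$$

For $M<8$ the right side is negative, so the inequality still holds. In this range $\Phi\le(s/d)\log(2M)$. Together with the previous case, this proves the left inequality in (3).

Since $\Phi\ge(s/d)\log M$, that inequality gives $\underline c\ge\Phi/2$ once $M$ exceeds an absolute constant. For bounded $M$, combine (8) with $\Phi\le2(\lambda/d)\log M$. Thus $\underline c=\Omega(\Phi)$ in all cases. ∎

## D Lower Bounds on the Error

### D.1 Counting transcripts

Fix a strictly convex $f_0$ with minimizer $0$. Let the objective be $f_0(\cdot-x^\star)$, with $x^\star$ uniform on a unit ball. Condition on the private randomness. Over a fixed number of rounds, the procedure is then a finite tree containing finitely many query points.

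Distinct points tie with probability zero. Indeed, for $u\ne0$, strict convexity makes $t\mapsto f_0(z+tu+u)-f_0(z+tu)$ strictly increasing. The set of $x^\star$ that ties two points differing by $u$ thus meets each line parallel to $u$ at most once. It is null by Fubini's theorem.

Suppose at most $\Lambda$ transcripts occur outside these null sets, for every value of the private randomness. Each transcript has one output, so

$$\mathbb P\{\|\widehat x-x^\star\|\le\varepsilon\}\le\Lambda\varepsilon^d. \tag{9}$$

For $f_0(x)=\|x\|^2/2$ and the unit ball at the origin, all these translates belong to $\mathcal F_{d,K}$. Hence $\log(1/\varepsilon_\star)\le d^{-1}\log(4\Lambda/3)$.

The order of the archive is known before each round. Inserting the new points one at a time shows that a round has at most $M^\lambda$ outcomes. For the quadratic $f_0$, every new comparison places $x^\star$ on one side of a bisecting hyperplane. There are at most $\lambda M$ such hyperplanes. When $\lambda\ge d$, they cut $\mathbb R^d$ into at most $\sum_{i\le d}\binom{\lambda M}{i}\le(e\lambda M/d)^d$ regions.

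These counts give $\overline c\le(\lambda/d)\log M$ always, and $\overline c\le\log(\lambda M/d)+1$ for $\lambda\ge d$. With C.2, this completes Theorem 4.

For $m=\infty$, the same counts hold with $\lambda R$ in place of $M$. Using the first for $\lambda\le d$ and the second for $\lambda>d\ge2$ gives $4\Lambda/3\le(2\lambda^2R)^{sR}$. This completes Theorem 3.

For the converse in Theorem 6, $N$ evaluations allow at most $N!$ transcripts. Apply (9) with $\varepsilon_N^d=1/(N^2N!)$. By the Borel–Cantelli lemma, the error almost surely exceeds $\varepsilon_N$ for all large $N$. Fubini's theorem and a countable cover of $\mathbb R^d$ by unit balls finish the proof. ∎

### D.2 The one-dimensional barrier

A $(1,\infty)$-procedure can simulate any other with the same number of evaluations, so consider that case. Fix its randomness and discard ties between distinct points. After $n$ evaluations, let $X_n$ be the set of queried points. The transcript confines $x^\star$ to an open interval $I_n\subseteq(-1,1)$.

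Let $x\notin X_n$ be the next query. For $y\in X_n$,

$$f(x)-f(y)=\tfrac12(x-y)\bigl(y-(2x^\star-x)\bigr).$$

The reflected point $2x^\star-x$ ranges over the open interval $W=2I_n-x$. The feedback identifies exactly the component of $W\setminus X_n$ that contains it. This component has length $2|I_{n+1}|$.

A *gap* is an interval between consecutive points of $X_n$. Call it *live* if its length is less than $2|I_n|=|W|$. At most two components of $W\setminus X_n$ share an endpoint with $W$. Call these outer and the others inner. Every inner component is a live gap.

Encode the feedback by a bit and an integer $k_n\ge0$. For an outer component, the bit says left or right, and $k_n=0$. For an inner component, $k_n$ is its position when the inner components are sorted by nonincreasing length, with ties broken from left to right. A repeated query has $k_n=0$. Unneeded bits are set to zero. By induction, the codes determine the transcript.

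After the feedback, at least $k_n$ previously live gaps have length at least $2|I_{n+1}|$ and cease to be live. No existing gap becomes live, because the intervals $I_n$ shrink. Inserting $x$ creates at most two new gaps. The number $V_n$ of live gaps therefore satisfies

$$V_{n+1}\le V_n-k_n+2,\qquad V_0=0.$$

It follows that $\sum_{n<N}k_n\le2N$. There are at most $2^N\binom{3N}{N}\le16^N$ codes, and (9) proves Theorem 5. ∎

## E Removing the Known Constants

We prove the first part of Theorem 6.

### E.1 A run with no fixed horizon

Fix $K$. For each $k$, set $T_k=2^k$, $b_k=\lfloor2^k/k\rfloor$, $q=1$, and $\eta_k=(b_k+1)^{-T_k}$. Then $\log(1/\eta_k)=(1+o(1))k2^k\log2$. Choose $k_0$, depending on $d$ and $K$, so that

$$P\eta_k\le1/2,\qquad(P\eta_k)^{k^2}\le\eta_{k+1}^2\qquad\text{for all }k\ge k_0.$$

Run compass search to the radius $\delta=\eta_{k_0}^2$. In stage $k=k_0,k_0+1,\dots$, estimate $A$ at accuracy $\eta_k$ as in B.3, and then take $k^2$ steps. Each step replaces the scheduled radius $\delta$ by $\delta'=P\eta_k\delta$. Stage $k$ starts with $\delta\le\eta_k^2$. If $f\in\mathcal F_{d,K}$, Proposition 2 shows that $\delta$ always bounds the error.

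After a step from $x$ to $x'$, perform two checks.

1. The substitution into (5) is defined, and $\|x'-x\|\le2\delta$.
2. The inequality $f(x')<f(x'\pm2K\delta'e_i)$ holds for every $i$ and both signs.

Both checks pass when $f\in\mathcal F_{d,K}$. For the second, the optimality gap at $x'$ is at most $K\delta'^2/2$, while each neighbor has gap at least $(2K-1)^2\delta'^2/2$.

The schedule does not depend on $f$. Stage $k$ uses $dk^22^k$ probes in its steps. Its marks, checks, and Hessian estimate use $O(d^2k2^k)$ further evaluations. If evaluation $N$ occurs in a late stage $k$, then $N=\Theta(dk^22^k)$ and $\log N=(1+o(1))k\log2$.

All but $o(N)$ of the first $N$ evaluations are probes of completed steps in stages $j\ge k-\sqrt k$. Such a step has $d2^j$ probes and lowers $\log\delta$ by $(1+o(1))2^j\log N$. Hence the scheduled radius after $N$ evaluations satisfies

$$\log(1/\delta)\ge(1-o(1))\,N\log N/d. \tag{10}$$

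### E.2 Restarting after a failed check

Enumerate all triples $(z,\beta,K)$ with $z\in\mathbb Q^d$, rational $\beta>0$, and integer $K\ge2$. For each triple in turn, run E.1 on $x\mapsto f(z+\beta x)$ until a check fails. Always report the latest checked iterate in the original coordinates, or the origin if there is none.

Some triple never fails. On a ball around $x^\star$, the Hessian is Lipschitz and satisfies $\mu I\preceq\nabla^2f\preceq K\mu I$ for some $\mu>0$ and integer $K\ge2$. Choose a small rational $\beta$ and a rational $z$ with $\|z-x^\star\|\le\beta$. Then $f(z+\beta\,\cdot)/(\mu\beta^2)$ belongs to $\mathcal F_{d,K}$, and the positive factor does not change any ranking.

After finitely many evaluations, the procedure therefore enters a run that never fails. This may be an earlier run with incorrect constants, so we analyze it using only the checks. Work in the coordinates of that run.

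The scheduled radii at least halve at each step. By the first check, the iterates converge to a point $x_\infty$, and an iterate with scheduled radius $\delta$ is within $4\delta$ of it. By the second check, the objective has an interior minimum on each segment from $x'-2K\delta'e_i$ to $x'+2K\delta'e_i$. Its $i$th partial derivative vanishes there. These segments shrink to $x_\infty$, so continuity of the gradient makes $x_\infty$ a critical point. By uniqueness, $z+\beta x_\infty=x^\star$.

The error in the original coordinates is thus at most $4\beta\delta$. Neither this fixed factor nor the finitely many earlier evaluations affects (10). ∎
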